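# A short proof of the chi-squared limit for the stratified micro-randomized trial: splitting the weighted and centered criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempsey, Liao, Kumar and Murphy test for proximal treatment effects in a stratified micro-randomized trial by weighted and centered least squares. Their main result is that the estimator is consistent and asymptotically normal for a projection of the causal effect, and that the associated quadratic form has a chi-squared limit. Neither working model needs to be correct.

We give a short, self-contained proof. Once the potential outcomes are held fixed, the expected loss at a decision time is the second moment of a two-point distribution. Its squared mean involves only the control coefficients, and its variance involves only the effect coefficients. This one identity yields the limit of the estimator, the unbiasedness of the score and the block-diagonal Hessian. The proof covers conditional and marginal effects and every window length, and uses only the moments needed to state the result.

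## 1. Introduction

Mobile interventions can prompt a person many times a day, and a prompt may change both the response and the chance of later prompts. The stratified micro-randomized trial of Dempsey et al. (2020), hereafter DLKM, is designed for this situation. Its test and its sample size calculation rest on one limit theorem: Lemma 4.1 of DLKM, together with the consistency and normality statements that precede it. We use the numbering of their 2017 arXiv version.

The difficulty in that theorem is causal. The regression is misspecified, the response windows overlap, and each weight is a product of history-dependent probabilities. One must show that the regression still targets the projection of the causal effect, and that fitting the control variables adds no term to the limiting variance.

We obtain both facts from the formula "second moment equals squared mean plus variance" for two points:

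$$
p\,e_1^2+(1-p)\,e_0^2=\{p\,e_1+(1-p)\,e_0\}^2+p(1-p)(e_1-e_0)^2. \tag{1}
$$

Here $e_1$ and $e_0$ will be one participant's residuals with and without treatment. Centering removes the effect coefficients from their weighted mean, and subtraction removes the control coefficients from their difference. The expected criterion is therefore the sum of two separate least squares problems. Up to constants, these are the two problems that define the targets.

### 1.1. Related work

#### 1.1.1. Weighted and centered least squares

The estimator is due to Boruvka et al. (2018), building on Liao et al. (2016). They observed that centering produces orthogonality, and described the projection limit under misspecification. DLKM extended the method to responses accrued over a window with no further treatment. Their proof passes through four lemmas: identification, change of measure, centering, and solution of the population normal equations.

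The later treatments that we know also work with the estimating function. Qian et al. (2021, Lemma A.1) prove identification by an induction on conditional means across the window. Lin and Qian (2025) invoke that lemma and then study an estimating equation for categorical treatments. Li, Nahum-Shani and Dempsey (2026), in a hybrid design, assume fourth moments, obtain a normal limit, and then show that its center is the causal parameter.

#### 1.1.2. Sources of the ingredients

Fixing all potential outcomes and applying Horvitz and Thompson (1952) weights to treatment paths is the approach of Bojinov and Shephard (2019). Our Lemma 3.3 is an instance of it. Defining causal parameters as least squares projections follows Neugebauer and van der Laan (2007). The closest work in this respect is Loewinger, Levis and Pereira (2024), who project excursion outcomes and identify the projection through a weighted estimating equation.

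The use of a centered treatment to separate baseline from effect under squared loss is familiar from Robinson (1988), Tian et al. (2014) and Nie and Wager (2021). Shi and Dempsey (2023) use it in micro-randomized trials. Our last step is the usual argument for misspecified least squares (White, 1980), with a bound on a sample maximum of the kind used by Owen (1990).

None of these ingredients is new. Our contribution is to apply (1) to each participant's potential outcomes before averaging or differentiating, which makes the separate calculations of the earlier proofs unnecessary.

### 1.2. Outline

Sections 2 and 3 describe the trial and the causal effect. Section 4 states the splitting identity and the main theorem. Section 5 records a consequence for power, and Section 6 compares the proofs. All proofs are in Appendix A.

## 2. Stratified micro-randomized trial

### 2.1. Motivating example

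In the smoking cessation study of DLKM, sensors classify a participant each minute as stressed or not. At eligible minutes, a reminder to do a stress-reduction exercise is sent with a probability that depends on this classification and on the earlier record. The response is the proportion of the following hour spent in stress.

### 2.2. Notation

Fix the number $T$ of decision times and the window length $\Delta\ge1$. We observe $N$ independent, identically distributed copies of

$$
O_1,A_1,O_2,\dots,A_{T+\Delta-1},O_{T+\Delta}.
$$

The treatment $A_t$ is binary. The observation $O_t$ includes a stratum $X_t\in\{0,\dots,k\}$ and an availability indicator $I_t$. The history is $H_t=(O_1,A_1,\dots,A_{t-1},O_t)$, and the probabilities $p_t(a\mid H_t)=\operatorname{pr}(A_t=a\mid H_t)$ are known. The proximal response $Y_t$ is a known function of $(O_{t+1},A_{t+1},\dots,A_{t+\Delta-1},O_{t+\Delta})$.

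We write $\bar a_t=(a_1,\dots,a_t)$ and use $\mathbb P_N$ for the average over participants. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. Empty products equal one.

## 3. Proximal effect of treatment

### 3.1. Potential outcomes and reference distribution

Let $\mathcal O$ be the collection of all potential observations $O_j(\bar a_{j-1})$, including $O_1$. It determines the potential histories, strata, availabilities and responses. Put

$$
\rho_{m:n}(\bar a_n)=\prod_{j=m}^{n}p_j\{a_j\mid H_j(\bar a_{j-1})\},\qquad
Y_t^a=Y_t(\bar A_{t-1},a,\bar 0),\qquad D_t=Y_t^1-Y_t^0,
$$

where $\bar0$ consists of $\Delta-1$ zeros. We take $I_tY_t^0$ and $I_tY_t^1$ to be integrable, so that the effects below exist.

**Definition 3.1** (DLKM). The conditional proximal effect is

$$
\beta(t;x)=\frac{\mathbb E\big[\sum_{\bar a}\rho_{1:t-1}(\bar a)\,\{Y_t(\bar a,1,\bar0)-Y_t(\bar a,0,\bar0)\}\,\mathbf 1\{I_t(\bar a)=1,\,X_t(\bar a)=x\}\big]}
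{\mathbb E\big[\sum_{\bar a}\rho_{1:t-1}(\bar a)\,\mathbf 1\{I_t(\bar a)=1,\,X_t(\bar a)=x\}\big]}, \tag{2}
$$

with sums over $\bar a\in\{0,1\}^{t-1}$. We set it to zero when the denominator vanishes. The marginal effect $\beta(t)$ is obtained by omitting the condition on $X_t$.

Our arguments use only that $X_t$ is a finite-valued function of $H_t$. Replacing $X_t$ by a constant, while leaving $H_t$ and $p_t$ unchanged, therefore gives the marginal version of every result.

### 3.2. Observable data

**Assumption 3.2.** The following hold at every time $j$ in the record.

- *Consistency:* $O_j=O_j(\bar A_{j-1})$.
- *Positivity:* $0<p_j(1\mid h)<1$ at available histories $h$, and $p_j(1\mid h)=0$ at the others.
- *Sequential ignorability:* $A_j$ is independent of $\mathcal O$ given $H_j$.

These are the assumptions of DLKM in the form their proof uses. Their text secures positivity by bounding the randomization probabilities away from zero and one; we need no uniform bound. They state ignorability for $j\le T$ and apply it throughout each window. It is automatic for $j>T$ if no treatment is given after time $T$.

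Define

$$
\omega_t=I_t\,\frac{\prod_{j=t+1}^{t+\Delta-1}\mathbf 1\{A_j=0\}}{\prod_{j=t}^{t+\Delta-1}p_j(A_j\mid H_j)}.
$$

**Lemma 3.3.** *Under Assumption 3.2, for each $t\le T$:*

*(a) $\beta(t;x)=\mathbb E[D_t\mid I_t=1,X_t=x]$ whenever the conditioning event has positive probability.*

*(b) For every measurable $\phi\ge0$,*

$$
\mathbb E[\omega_t\,\phi(H_t,A_t,Y_t)]=\mathbb E\big[I_t\{\phi(H_t,1,Y_t^1)+\phi(H_t,0,Y_t^0)\}\big].
$$

The proof is in Appendix A.1.

## 4. Test statistic

The analyst chooses effect features $f_t=f_t(X_t)\in\mathbb R^q$, control variables $g_t=g_t(H_t)\in\mathbb R^r$, and probabilities $\tilde p_t(a\mid x)$ on $a\in\{0,1\}$. Write

$$
\tilde p_t=\tilde p_t(1\mid X_t),\qquad \sigma_t^2=\tilde p_t(1-\tilde p_t),\qquad
w_t=\tilde p_t(A_t\mid X_t)\,\omega_t,\qquad
Z_t=\begin{pmatrix}g_t\\(A_t-\tilde p_t)f_t\end{pmatrix}.
$$

Thus $w_t$ is the product $I_tw_{ct}$ of DLKM. For $\theta=(\alpha',\beta')'$, one participant's loss is

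$$
L(\theta)=L(\alpha,\beta)=\sum_{t=1}^Tw_t\,(Y_t-Z_t'\theta)^2.
$$

The estimator $\hat\theta=(\hat\alpha',\hat\beta')'$ minimizes $\mathbb P_NL$. As in DLKM, its target $\theta^\star$ is defined by two separate projections:

$$
\alpha^\star=\arg\min_\alpha\ \mathbb E\sum_{t}w_t\,(Y_t-g_t'\alpha)^2, \tag{3}
$$

$$
\beta^\star=\arg\min_\beta\ \mathbb E\sum_{t}I_t\,\sigma_t^2\,\{\beta(t;X_t)-f_t'\beta\}^2. \tag{4}
$$

The quadratic terms of these criteria have matrices

$$
G=\mathbb E\sum_tw_t\,g_tg_t',\qquad Q=\mathbb E\sum_tI_t\,\sigma_t^2f_tf_t'.
$$

Let $S(\theta)=\sum_tw_t(Y_t-Z_t'\theta)Z_t$ be the score, let $U(\theta)$ be its last $q$ coordinates, and let $B=\sum_tw_tZ_tZ_t'$. Put

$$
W=\mathbb E[U(\theta^\star)U(\theta^\star)'],\qquad
\hat W=\mathbb P_N[U(\hat\theta)U(\hat\theta)'],\qquad
\hat Q=\mathbb P_N\sum_tw_t(A_t-\tilde p_t)^2f_tf_t'.
$$

The test statistic is $T_N=N\hat\beta'\hat Q\hat W^{-1}\hat Q\hat\beta$.

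DLKM do not list their moment and invertibility conditions. We ask only that the criteria be finite with unique minimizers, that the limiting covariance exist, and that $W$ have an inverse.

**Assumption 4.1.**

(i) $\mathbb E\sum_tw_t(Y_t^2+|g_t|^2)<\infty$, and $G$ and $Q$ are invertible.

(ii) $\mathbb E|S(\theta^\star)|^2<\infty$, and $W$ is invertible.

**Lemma 4.2** (Splitting). *Under Assumptions 3.2 and 4.1(i), there is a finite constant $c$ such that, for all $\alpha$ and $\beta$,*

$$
\mathbb E L(\alpha,\beta)=c+(\alpha-\alpha^\star)'G(\alpha-\alpha^\star)+(\beta-\beta^\star)'Q(\beta-\beta^\star).
$$

**Theorem 4.3** (DLKM). *Under Assumptions 3.2 and 4.1, $\hat\theta$ is consistent for $\theta^\star$, and $\sqrt N(\hat\theta-\theta^\star)$ has a centered normal limit. In particular,*

$$
\sqrt N(\hat\beta-\beta^\star)\longrightarrow_d\mathcal N(0,\,Q^{-1}WQ^{-1}).
$$

*Moreover, $\hat Q\to Q$ and $\hat W\to W$ in probability, and*

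$$
N(\hat\beta-\beta^\star)'\,\hat Q\hat W^{-1}\hat Q\,(\hat\beta-\beta^\star)\longrightarrow_d\chi^2_q .
$$

Both results are proved in Appendix A.2. The sample minimizer is unique and $\hat W$ is invertible with probability tending to one; otherwise the statistics may be defined arbitrarily. Taking $X_t$ constant gives the marginal limit in Lemma D.1 of DLKM.

## 5. Sample size formula

If all proximal effects vanish, then $\beta^\star=0$ by (4), so $T_N\to_d\chi_q^2$. At level $\alpha_0$, DLKM reject when $T_N$ exceeds

$$
\frac{q(N-r-1)}{N-r-q}\,F^{-1}_{q,\,N-r-q}(1-\alpha_0).
$$

This threshold tends to the $1-\alpha_0$ quantile of $\chi^2_q$, so the test has asymptotic level $\alpha_0$.

To choose $N$, they use a noncentral $F$ approximation with noncentrality $N\gamma$, where $\gamma=\beta^{\star\prime}QW^{-1}Q\beta^\star$. This is a working approximation, and we make no claim about its accuracy in small samples. The same proof gives its large-sample content.

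**Corollary 5.1.** *Let the law of a participant depend on $N$, with Assumptions 3.2 and 4.1 holding for each $N$. Suppose that $\|B\|$ and $|S(\theta^\star)|^2$ are uniformly integrable over $N$, that $G$, $Q$ and $W$ have invertible limits, and that $N\gamma\to\lambda<\infty$. Then $T_N$ converges in distribution to the noncentral law $\chi^2_q(\lambda)$.*

## 6. Discussion

The table shows what replaces each step of the original proof.

| Step in DLKM | Replacement |
|---|---|
| Identification by nested conditional means of the response (Lemma 3.3), and a second iteration to change measure (Lemma B.1) | One formula for the probability of a treatment path |
| Centering lemma (Lemma B.2) | Identity (1) |
| Solving both sets of population normal equations (Lemma B.3) | Not needed: the two halves of (1) give the criteria (3) and (4) |
| Evaluating the blocks of the expected Hessian | Read off from Lemma 4.2 |

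An estimating-function proof must connect observed conditional means to the causal effect, verify that the score has mean zero, and compute the expected derivative. Here one scalar expectation does all three jobs. No conditional mean of the response given the history appears, and the argument is the same for every $\Delta$.

The only limit theorems used for Theorem 4.3 are the law of large numbers, the central limit theorem, and the Slutsky and continuous mapping theorems. No general theory of estimating equations is invoked. The proof also establishes the consistency of $\hat W$, which the arXiv version of DLKM uses without proof.

## Appendix A. Technical arguments

### A.1. Weighting with the potential outcomes held fixed

**Proof of Lemma 3.3.** Let $\mathcal F_j=\sigma(\mathcal O,\bar A_{j-1})$. By consistency $\mathcal F_j=\sigma(\mathcal O,H_j)$, so ignorability gives $\operatorname{pr}(A_j=a\mid\mathcal F_j)=p_j(a\mid H_j)$. Given $\mathcal O$, the treatments are thus a finite sequence of coin tosses, and the multiplication rule gives

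$$
\operatorname{pr}(A_m=a_m,\dots,A_n=a_n\mid\mathcal F_m)=\rho_{m:n}(\bar A_{m-1},a_m,\dots,a_n). \tag{5}
$$

(a) By (5) with $m=1$ and $n=t-1$, the two sums in (2) are the conditional expectations, given $\mathcal O$, of $D_t\mathbf 1\{I_t=1,X_t=x\}$ and $\mathbf 1\{I_t=1,X_t=x\}$. Take expectations and divide.

(b) Let $E_a$ be the event $(A_t,\dots,A_{t+\Delta-1})=(a,\bar0)$, and let $\pi_a=\operatorname{pr}(E_a\mid\mathcal F_t)$. By (5) and positivity, $\pi_a>0$ when $I_t=1$. On $E_a$ we have $Y_t=Y_t^a$, and by (5) the denominator of $\omega_t$ is $\pi_a$. Outside $E_0\cup E_1$ we have $\omega_t=0$. Hence

$$
\omega_t\,\phi(H_t,A_t,Y_t)=I_t\sum_{a=0}^1\frac{\mathbf 1_{E_a}}{\pi_a}\,\phi(H_t,a,Y_t^a),
$$

with the right side read as zero when $I_t=0$. Every factor on the right except $\mathbf 1_{E_a}$ is $\mathcal F_t$-measurable. Conditioning on $\mathcal F_t$ therefore replaces $\mathbf 1_{E_a}/\pi_a$ by one. ∎

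### A.2. Consistency, normality and the chi-squared limit

**Proof of Lemma 4.2.** Put $e_{ta}=Y_t^a-g_t'\alpha-(a-\tilde p_t)f_t'\beta$ and $M_t=\tilde p_tY_t^1+(1-\tilde p_t)Y_t^0$. Then

$$
\tilde p_te_{t1}+(1-\tilde p_t)e_{t0}=M_t-g_t'\alpha,\qquad e_{t1}-e_{t0}=D_t-f_t'\beta .
$$

Apply Lemma 3.3(b) to each term of $L$, and then use (1):

$$
\begin{aligned}
\mathbb EL(\alpha,\beta)&=\mathbb E\sum_tI_t\{\tilde p_te_{t1}^2+(1-\tilde p_t)e_{t0}^2\}\\
&=\mathbb E\sum_tI_t(M_t-g_t'\alpha)^2+\mathbb E\sum_tI_t\,\sigma_t^2(D_t-f_t'\beta)^2 .
\end{aligned} \tag{6}
$$

The left side is finite by Assumption 4.1(i), since $f_t$ is bounded and $\mathbb Ew_t=\mathbb EI_t$ by Lemma 3.3(b). So both terms on the right are finite.

Setting $\beta=0$ in (6) shows that the first term differs from the criterion in (3) by a constant. By Lemma 3.3(a), $D_t-\beta(t;X_t)$ has mean zero given $I_t=1$ and $X_t$. Since $\sigma_t^2$ and $f_t$ are functions of $X_t$, the second term equals the criterion in (4) plus the constant $\mathbb E\sum_tI_t\sigma_t^2\{D_t-\beta(t;X_t)\}^2$. The criteria (3) and (4) are quadratics with matrices $G$ and $Q$ and minimizers $\alpha^\star$ and $\beta^\star$, which proves the lemma. ∎

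**Proof of Theorem 4.3.** Write $S=S(\theta^\star)$ and $U=U(\theta^\star)$. For every $h$,

$$
L(\theta^\star+h)=L(\theta^\star)-2h'S+h'Bh,\qquad S(\theta^\star+h)=S-Bh. \tag{7}
$$

The variable $\|B\|\le\sum_tw_t|Z_t|^2$ is integrable, for the same reasons as $L$. Take expectations in the first identity and compare coefficients with Lemma 4.2:

$$
\mathbb ES=0,\qquad \mathbb EB=J:=\begin{pmatrix}G&0\\0&Q\end{pmatrix}.
$$

By the law of large numbers, $\mathbb P_NB\to J$ almost surely. Its lower right block is $\hat Q$, so $\hat Q\to Q$. Once $\mathbb P_NB$ is invertible, (7) gives

$$
\hat h:=\hat\theta-\theta^\star=(\mathbb P_NB)^{-1}\,\mathbb P_NS. \tag{8}
$$

Thus $\hat h\to0$ almost surely. By the central limit theorem and Slutsky's theorem, $\sqrt N\hat h\to_d\mathcal N(0,J^{-1}\mathbb E[SS']J^{-1})$. The lower right block of this covariance is $Q^{-1}WQ^{-1}$.

It remains to treat $\hat W$. Let $B_i$ be the value of $B$ for participant $i$. The second identity in (7) gives

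$$
\delta_N:=\mathbb P_N|U(\hat\theta)-U|^2\le|\sqrt N\hat h|^2\cdot\mathbb P_N\|B\|\cdot\frac{\max_{i\le N}\|B_i\|}{N}.
$$

The first two factors are bounded in probability. The third tends to zero in probability because, for each $\varepsilon>0$,

$$
\operatorname{pr}\Big(\max_{i\le N}\|B_i\|>\varepsilon N\Big)\le N\operatorname{pr}(\|B\|>\varepsilon N)\le\varepsilon^{-1}\,\mathbb E\big[\|B\|\,\mathbf 1\{\|B\|>\varepsilon N\}\big]\to0. \tag{9}
$$

So $\delta_N\to_p0$, and the Cauchy–Schwarz inequality yields

$$
\|\hat W-\mathbb P_NUU'\|\le2\,(\delta_N\,\mathbb P_N|U|^2)^{1/2}+\delta_N\longrightarrow_p0.
$$

Since $\mathbb P_NUU'\to W$, we have $\hat W\to_pW$. Therefore $\hat W^{-1/2}\hat Q\sqrt N(\hat\beta-\beta^\star)$ converges in distribution to a standard normal vector in $\mathbb R^q$, and its squared length converges to $\chi_q^2$. ∎

### A.3. Two by-products

Nothing in this subsection is used in the proof of Theorem 4.3.

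**The identification formula of DLKM.** Fix $a$ and a measurable set $C$. Apply Lemma 3.3(b) to the positive and negative parts of $\phi(h,b,y)=\mathbf 1\{h\in C,\,b=a\}\,y$. Since $C$ is arbitrary, $\mathbb E[\omega_t\mathbf 1\{A_t=a\}Y_t\mid H_t]=I_t\,\mathbb E[Y_t^a\mid H_t]$. On $\{I_t=1\}$ this reads

$$
\mathbb E\Big[\,Y_t\prod_{j=t+1}^{t+\Delta-1}\frac{\mathbf 1\{A_j=0\}}{p_j(A_j\mid H_j)}\ \Big|\ A_t=a,\,H_t\Big]=\mathbb E[Y_t^a\mid H_t].
$$

Subtract the case $a=0$ from the case $a=1$, and average given $I_t=1$ and $X_t=x$. By Lemma 3.3(a) the right side becomes $\beta(t;x)$. This is the observed-data formula in Lemma 3.3 of DLKM.

**Proof of Corollary 5.1.** For each $N$ we still have $\mathbb ES=0$ and $\mathbb EB=J$. Uniform integrability gives the weak law for the triangular arrays $B_i$ and $U_iU_i'$, the Lindeberg condition for $U_i$, and the limit in (9). Also, $\sqrt N\,\mathbb P_NS$ has bounded second moments.

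By (8), $\sqrt N\hat h$ is then bounded in probability and $\sqrt N(\hat\beta-\beta^\star)=Q^{-1}\sqrt N\,\mathbb P_NU+o_p(1)$. As before, $\hat Q-Q\to_p0$ and $\hat W-W\to_p0$. The vector $\mu_N=\sqrt N\,W^{-1/2}Q\beta^\star$ satisfies $|\mu_N|^2=N\gamma\to\lambda$, so it is bounded, and

$$
\hat W^{-1/2}\hat Q\sqrt N\hat\beta=\mu_N+W^{-1/2}\sqrt N\,\mathbb P_NU+o_p(1).
$$

The middle term is asymptotically standard normal by the Lindeberg central limit theorem. Every subsequence has a further subsequence on which $\mu_N$ converges, and along it $T_N\to_d\chi^2_q(\lambda)$. Hence the whole sequence has this limit. ∎
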